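# ON THE PRICE OF EXCHANGING THE NODES IN A CLASS OF NEWTON-LIKE METHODS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In [5] Potra studied the iterative procedures

$$Fx_n+A_n(x_{n+1}-x_n)=0,\qquad A_n\in\{\delta F(x_{p_n},x_{q_n}),\ \delta F(x_{q_n},x_{p_n})\},\tag{1}$$

where $F$ acts between Banach spaces, $\delta F$ approximates $F'$, and

$$p_0=0,\quad q_0=-1,\qquad -1\le q_n\le p_n\le n,\quad p_n\ge 0 .\tag{2}$$

The class contains Newton's method, the secant method and their multi-step versions. Its distinctive feature is that the order of the two nodes may be chosen anew at each step. With $T_0=A_0^{-1}$, the hypotheses are

$$|x_0-x_{-1}|\le c,\qquad |T_0Fx_0|\le b,\tag{3}$$

$$|T_0(\delta F(x,y)-F'(z))|\le a(|x-z|+|y-z|).\tag{4}$$

Theorem 3.1 of [5] asserts that every procedure of the class converges if

$$ac+2(ab)^{1/2}\le 1 .\tag{5}$$

Without (5) even a scalar quadratic may have no root. The margin in (5) is measured by $d=\frac1{2a}[(1-ac)^2-4ab]^{1/2}$.

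We shall see that this assertion is false. Its proof bounds $|x_{q_n}-x_0|$ by a difference of majorants which equals $-c$ when $q_n=-1$. The assertion fails even under the customary Lipschitz condition for divided differences (see [3]), which is stronger than (4):

$$\delta F(x,x)=F'(x),\qquad |T_0(\delta F(x,y)-\delta F(u,v))|\le a(|x-u|+|y-v|).\tag{6}$$

In Section 3 we determine exactly the procedures for which (5) is sufficient. Under (6) they are those in which $x_{-1}$ never changes its place.

In Sections 4 and 5 we ask what must replace (5) for the whole class. Our main result is that under (6), for $0<ac\le 1/100$,

- all procedures converge if $d\ge\frac98c+6ac^2$;
- one of them has an unbounded orbit, for a quadratic polynomial in seven variables, if $d\le\frac98c$.

Thus the supremum of the admissible values of $ab$ is

$$\tfrac14(1-ac)^2-\tfrac{81}{64}(ac)^2+O((ac)^3).$$

For every $c>0$, under (6), the condition $d\ge2c$ is sufficient and $d\ge c$ is necessary. These sufficient conditions also hold under (4) alone for finite systems in the $\ell_1$ or maximum norm. Under (4) in general Banach spaces we show that the whole class converges for some $b>0$ exactly when $ac<1/3$. In that generality we do not determine the boundary of the convergence region.

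In Section 6 we give, under (4) and for $ac<1/2$, a necessary and sufficient condition for the simplified secant method with exchanged nodes.

The majorization in Section 2 and the positive half of Theorem 3.1 are Potra's argument. Theorem 4.1 is of the type of Dennis's theorems [2], where a restriction like $3ac<1$ already occurs. Later papers such as [1], [6], [7] refine the error bounds, or weaken the conditions by means of further constants. We know of no earlier counterexample to Potra's theorem, and of no earlier lower bound for the margin $d$. The a posteriori estimates and the monotone theory of [5] are not discussed here.

## 2. Notation

All spaces are real and $a,b,c>0$. The operator $F$ is Fréchet differentiable on an open convex set $D$, on which (4) or (6) holds. The set $D$ contains $x_{-1}$ and the closed ball with center $x_0$ and radius $(1-ac)/(2a)$.

Multiplying $F$ and $\delta F$ by $T_0$, and the norm by $a$, we assume from now on that $F$ maps into its own space $X$ and that $A_0=I$, $a=1$. Conditions (4) and (6) survive an interchange of the arguments of $\delta F$, so we also assume $A_0=\delta F(x_0,x_{-1})$.

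A *procedure* is a sequence of ordered pairs $(i_n,j_n)\in\{(p_n,q_n),(q_n,p_n)\}$, with $A_n=\delta F(x_{i_n},x_{j_n})$. It *converges* if all $A_n$ are invertible, all $x_n$ lie in $D$, and $(x_n)$ tends to a root of $F$.

Put $m=(1-c)/2$. Under (5) we have $d^2=m^2-b$, $m-b>d$ and $(m-b)^2-d^2=b(b+c)$.

By (4), $\delta F(x,x)=F'(x)$, the derivative has Lipschitz constant $2$, and $|I-F'(x_0)|\le c$. Hence

$$|Fx-Fy-F'(y)(x-y)|\le|x-y|^2,\tag{7}$$

$$|I-\delta F(x,y)|\le c+|x-x_0|+|y-x_0| .\tag{8}$$

In particular $|x_1-x_0|\le b$ and $|Fx_1|\le b(b+c)$.

Given $t_{-1}\ge t_0\ge t_1>\kappa\ge0$ with $t_{-1}+t_0\le1$, define for $n\ge1$

$$\beta_n=t_{p_n}+t_{q_n},\qquad s_n=\frac{t_n^2-\kappa^2}{\beta_n},\qquad t_{n+1}=t_n-s_n .\tag{9}$$

Induction gives $t_n>\kappa$, $2t_n\le\beta_n\le1$ and

$$t_{n+1}^2-\kappa^2=(\beta_n-2t_n+s_n)s_n .\tag{10}$$

Since $s_n\ge t_n^2-\kappa^2$, the sequence $(t_n)$ decreases to $\kappa$.

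**2.1. Lemma.** *Let $y\in D$ and let $A$ be a bounded linear operator with*

$$|Fy|\le t_n^2-\kappa^2,\qquad |I-A|\le1-\beta_n,\qquad |A-F'(y)|\le\beta_n-2t_n .\tag{11}$$

*Then $A$ is invertible and $y^+=y-A^{-1}Fy$ satisfies $|y^+-y|\le s_n$. If $y^+\in D$, then $|Fy^+|\le t_{n+1}^2-\kappa^2$.*

*Proof.* Banach's lemma gives $|A^{-1}|\le1/\beta_n$. Apply (7) and (10) to $Fy^+=Fy^+-Fy-A(y^+-y)$. ∎

Our examples have a common form. Let $X$ be an $\ell_1$-space whose unit vector basis contains two vectors $e_0$ and $g$. Let $S$ be a linear and $B$ a bilinear map, taking basis vectors and pairs of basis vectors to $0$ or to $\pm$ a basis vector. Suppose that $B(z,g)=-Sz$ for all $z$. Put $D=X$, $x_0=0$, $x_{-1}=cg$ and

$$Fx=x-cSx-be_0-B(x,x),\qquad \delta F(x,y)z=z-cSz-B(x,z)-B(z,y).\tag{12}$$

Then $A_0=I$ and $|B(x,y)|\le|x||y|$, so (3) and (6) hold. Moreover $\delta F$ is a divided difference, that is, $\delta F(x,y)(x-y)=Fx-Fy$.

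## 3. The procedures for which Potra's condition suffices

**3.1. Theorem.** *Fix a procedure.*

*(i) It converges for all data satisfying (3), (4), (5) if and only if $q_n=-1$ occurs only with $(i_n,j_n)=(0,-1)$.*

*(ii) It converges for all data satisfying (3), (5), (6) if and only if $i_n\ne-1$ for all $n$.*

*In the remaining cases there are a quadratic polynomial on $\ell_1^3$ and a divided difference, satisfying the respective hypotheses, for which one of the equations (1) has no solution.*

*Proof.* Use (9) with $\kappa=d$, $t_{-1}=m+c$, $t_0=m$, $t_1=m-b$. Suppose that $|x_{i+1}-x_i|\le t_i-t_{i+1}$ for $-1\le i<n$, and that $|Fx_n|\le t_n^2-d^2$. This is true for $n=1$.

By (4), the third inequality in (11) holds for $y=x_n$, $A=A_n$. The second follows from (8) if $q_n\ge0$. If $(i_n,j_n)=(p_n,-1)$, it reads $|A_n-A_0|\le t_0-t_{p_n}$. This is trivial for $p_n=0$, and follows from (6) for any $p_n$. Lemma 2.1 continues the induction, which proves sufficiency in both cases.

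For necessity take $c=1/2$ and $0<b\le1/16$. Use (12) with the basis $e_0,h,g$, with $S=I$, and with

$$B(e_0,e_0)=e_0,\qquad B(g,e_0)=B(g,h)=h,\qquad B(e_0,h)=B(h,e_0)=B(h,h)=0 .$$

We have $F((m-t)e_0)=-(t^2-d^2)e_0$. Let $n$ be the first index with $i_n=-1$. For $1\le k<n$ the operator $A_k$ is invertible by the first part, and $A_ke_0=\beta_ke_0$. So $x_k=(m-t_k)e_0$ for $0\le k\le n$, and $Fx_n$ is a nonzero multiple of $e_0$. With $r=m-t_{p_n}$ we find

$$A_n(\xi e_0+vh+\eta g)=(\tfrac12-r)\xi\,e_0-(\tfrac12\xi+r\eta)\,h+\eta\,g .$$

The range of $A_n$ contains no nonzero multiple of $e_0$. This proves (ii).

In case (i) the first offending pair may also be $(p,-1)$ with $p\ge1$. Then redefine $\delta F(x,x_{-1})$ as $\delta F(x_{-1},x)$ for $x\neq x_0$. The new mapping is a divided difference satisfying (4), and the same breakdown occurs. ∎

## 4. Convergence of the whole class

**4.1. Theorem.** *Assume (3), (4), $c<1/3$ and $4b(1-2c)\le(1-3c)^2$. Then every procedure converges.*

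*Proof.* Use (9) with $\kappa=0$, $t_{-1}=m$, $t_0=m-c$, $t_1=t_0-b$. The hypothesis gives $t_1>0$ and $t_1^2\ge b(b+c)$. Repeat the induction in the proof of Theorem 3.1. The second inequality in (11) now follows from (8) in every case, since for $q_n=-1$ we have $2c+t_0-t_{p_n}=1-\beta_n$. ∎

This condition requires $d$ to be of order $c^{1/2}$. The next theorem reaches the true order.

**4.2. Theorem.** *Assume (3), (5) and one of the following:*

*(a) condition (6) holds;*

*(b) condition (4) holds and $X$ is $\ell_1^N$ or $\ell_\infty^N$.*

*Then every procedure converges in each of the cases*

*(i) $d\ge2c$;*

*(ii) $c\le1/100$ and $d\ge\frac98c+6c^2$.*

Instead of majorizing the steps of $(x_n)$, we compare it with an auxiliary sequence $(y_n)$ in which the node $x_{-1}$ is moved to $x_0$. From now on we use (9) with

$$\kappa=d,\qquad t_{-1}=t_0=m,\qquad t_1=m-b .\tag{13}$$

We put $y_{-1}=y_0=x_0$, $y_1=x_1$ and $\rho_i=|x_i-y_i|$. Thus $\rho_{-1}\le c$ and $\rho_0=\rho_1=0$.

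**4.3. Lemma.** *Assume (3), (4), (5), and let $n\ge1$. Suppose that $x_i,y_i\in D$ are defined for $i\le n$, with*

$$|y_{i+1}-y_i|\le t_i-t_{i+1}\quad(-1\le i<n),\qquad |Fy_n|\le t_n^2-d^2 .$$

*Let $\rho_{p_n}+\rho_{q_n}\le\chi<\beta_n$. If (a) or (b) holds, or if $p_n=0$, then $A_n$ is invertible, and there is $y_{n+1}\in D$ for which the displayed inequalities hold at $n+1$ and*

$$(\beta_n-\chi)\rho_{n+1}\le(\beta_n-2t_n+\chi+\rho_n)\rho_n+\chi s_n .\tag{14}$$

*Proof.* Write $\beta=\beta_n$ and $t=t_n$. From (4) and (8),

$$|I-A_n|\le1-\beta+\chi,\qquad |A_n-F'(y_n)|\le\beta-2t+\chi,\qquad |I-F'(y_n)|\le1-2t .\tag{15}$$

So $A_n$ is invertible and $|A_n^{-1}|\le1/(\beta-\chi)$. We claim that some operator $\bar A$ satisfies

$$|I-\bar A|\le1-\beta,\qquad |\bar A-F'(y_n)|\le\beta-2t,\qquad |\bar A-A_n|\le\chi .\tag{16}$$

Under (a) take $\bar A=\delta F(y_{i_n},y_{j_n})$. If $p_n=0$ take $\bar A=F'(x_0)$.

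Under (b), (16) asks for a common point of three balls, which meet pairwise by (15). The operator norm is the largest $\ell_1$-norm of a column, or of a row. It therefore suffices to know that three pairwise intersecting balls of $\ell_1^N$ have a common point.

This fact is classical (see [4]), and we recall the proof. Let the centers be $z_k$, the radii $r_k$, and let $z$ be the coordinatewise median of the centers. Then $|z_k-z_l|=|z_k-z|+|z-z_l|$ for $k\ne l$, so at most one ball misses $z$. If the first one does, move $z$ towards $z_1$ until it enters that ball. Its distance to $z_l$, for $l=2,3$, is then $|z_1-z_l|-r_1\le r_l$.

Now put $y_{n+1}=y_n-\bar A^{-1}Fy_n$. Lemma 2.1 gives the required properties; note that $|y_{n+1}-x_0|\le m-t_{n+1}$, so $y_{n+1}\in D$. Finally

$$A_n(x_{n+1}-y_{n+1})=-[Fx_n-Fy_n-A_n(x_n-y_n)]+(\bar A-A_n)(y_{n+1}-y_n),$$

and (14) follows from (7), (15) and (16). ∎

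Note that $x_n\in D$ whenever $\rho_n\le t_n$. Suppose that the lemma applies at every step, with numbers $\chi_n$ such that

$$2t_n-2\chi_n-\rho_n\ge\varepsilon>0 .\tag{17}$$

Then $\varepsilon\le\beta_n-\chi_n\le1$, and (14) gives $\rho_{n+1}\le(1-\varepsilon)\rho_n+s_n/\varepsilon$. Hence $\rho_n\to0$. Since $(y_n)$ tends to a root, the procedure converges.

**4.4. Lemma.** *Let $0\le\lambda<1$, $\mu\ge0$ and $\varphi(t)=\lambda(t+d)-\mu(t^2-d^2)$. Write $t,s,\beta$ for $t_n,s_n,\beta_n$, and put $R=t^2-d^2$. If $0\le\rho_n\le\varphi(t)$, $\chi\ge0$ and*

$$s\,[(1-\lambda)(\lambda\beta-\chi)-\mu R]+2\lambda(t+d)\,[(1-\lambda)d-\chi]\ge0,\tag{18}$$

*then the right side of (14) is at most $(\beta-\chi)\varphi(t_{n+1})$.*

*Proof.* Using $\beta s=R$ one checks the identity

$$\beta\varphi(t-s)-(\beta-2t)\varphi(t)=\lambda(t+d)^2-\mu Rs .$$

We must show that this is at least $\chi[s+\varphi(t)+\varphi(t-s)]+\varphi(t)^2$. Since $0\le\varphi(t)\le\lambda(t+d)$ and $\varphi(t-s)\le\lambda(t+d-s)$, the difference is at least

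$$\lambda(1-\lambda)(t+d)^2-\mu Rs-(1-\lambda)\chi s-2\lambda\chi(t+d).$$

This is the left side of (18), because $(t+d)^2=\beta s+2d(t+d)$. ∎

*Proof of Theorem 4.2.* Increasing $b$ preserves (3), so we may assume equality in the condition on $d$. Note that $t_1=\frac14(1-c^2)+d^2$.

(i) Here $4b=(1-5c)(1+3c)$, so $c<1/5$. If $c\ge1/8$, then $1-10c+15c^2\le0$. This is equivalent to the condition on $b$ in Theorem 4.1, and we are done.

Let $c\le1/8$ and $M=3c/5$. We show by induction that $\rho_n\le M$ for $n\ge0$.

If $q_n\le0$, take $\chi=c+M=8c/5$. Then $\beta_n\ge m+t_n$, and

$$\frac{t_n+d}{m+t_n}\le\frac{t_1+d}{m+t_1}\le\frac34 ,$$

the last inequality being equivalent to $15c^2+38c\le5$. So $s_n\le\frac34(t_n-d)$. If $q_n\ge1$, take $\chi=2M$ and use $s_n\le t_n-d$.

In both cases $\chi s_n\le2M(t_n-d)$ and $2d-2\chi-M\ge c/5$. Hence $\chi s_n\le M(2t_n-2\chi-M)$, and (14) gives $\rho_{n+1}\le M$. Also (17) holds with $\varepsilon=c/5$.

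(ii) Put $\lambda=2c+10c^2$ and $\mu=\lambda/(t_1-d)$. Then $\varphi(t)=\mu(t+d)(t_1-t)$, so on $[d,t_1]$ we have

$$0\le\varphi\le M:=\mu(t_1+d)^2/4 .$$

For $c\le1/100$ we have $d\le1.19c$, $\lambda\le2.1c$ and $\frac14\le t_1\le\frac14+d^2$. It follows that

$$\lambda(m-d)-c\ge1.45c^2,\qquad \lambda^2(t_1+d)\le1.2c^2,\qquad (1-\lambda)d\ge\tfrac98c+3.5c^2,$$

$$M=\frac\lambda4\Big(t_1+3d+\frac{4d^2}{t_1-d}\Big)\le\frac\lambda4\Big(\frac14+4c\Big)\le\frac c8+3c^2 .$$

Consequently

$$(1-\lambda)(\lambda(m-d)-c)\ge\lambda^2(t_1+d),\qquad (1-\lambda)d>c+M\ge4M .\tag{19}$$

Set $K_{-1}=c$, $K_0=0$ and $K_i=\varphi(t_i)$ for $i\ge1$. We show by induction that $\rho_n\le K_n$, taking $\chi=K_{p_n}+K_{q_n}\le c+M$. It suffices to verify (18).

We have $\mu R\le\lambda(t_1+d)$, and

$$\lambda t_i-K_i\ge\mu R-\lambda d\qquad(0\le i\le n).$$

For $i\ge1$ this holds because $t_i\ge t_n$, and for $i=0$ because $m\ge t_1$.

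If $q_n=-1$, the first bracket in (18) is therefore at least $(1-\lambda)(\lambda(m-d)-c)-\lambda\mu R$. Both brackets are nonnegative by (19).

If $q_n\ge0$, the first bracket is at least

$$(1-2\lambda)\mu R-2\lambda(1-\lambda)d\ge-2\lambda(1-\lambda)d .$$

Also $s\le(t+d)/2$ and $\chi\le2M$. So the left side of (18) is at least $\lambda(t+d)[(1-\lambda)d-4M]\ge0$.

Finally $\rho_n\le\lambda(t_n+d)$, so (17) holds with $\varepsilon=2[(1-\lambda)d-c-M]$. ∎

## 5. Sharpness

**5.1. Theorem.** *Let $b,c$ satisfy (5), and consider the procedure*

$$A_n=\delta F(x_{-1},x_{\min(n,N)}),\qquad n\ge1 .$$

*(i) If $d<c$, that is, $4b>(1+c)(1-3c)$, take $N=1$. There is an example (12) on $\ell_1^5$ for which one of the equations (1) has no solution or $(x_n)$ is unbounded.*

*(ii) If $c\le1/100$ and $d\le\frac98c$, take $N=3$. There is an example (12) on $\ell_1^7$ for which $(x_n)$ is well defined and unbounded.*

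*Proof.* Take the basis $e_0,\dots,e_N,f,h,g$. Let $Se_0=e_1$, and let $S$ fix the other basis vectors. The values $B(\cdot,g)$ are already prescribed. The others are given by the following table, whose rows correspond to the first argument.

| $B$ | $e_j\ (j<N)$ | $e_N$ | $f$ | $h$ |
|---|---|---|---|---|
| $e_i$ | $e_{\max(i,j+1)}$ | $e_N$ | $f$ | $-h$ |
| $f$ | $f$ | $f$ | $0$ | $-h$ |
| $h$ | $h$ | $-h$ | $h$ | $0$ |
| $g$ | $f$ | $h$ | $0$ | $h$ |

Let $P$ be the coordinate projection onto the span of the $e_i$, and let $\sigma(x)$ be the sum of the coordinates of $Px$. Let $\xi(x),w(x),v(x)$ be the coordinates of $x$ along $e_N,f,h$. Write $w_n=w(x_n)$ and $v_n=v(x_n)$.

If $x$ has no $g$-component, then neither has $Fx$, and

$$w(Fx)=(1-c-2\sigma(x))\,w(x),\qquad v(Fx)=(1-c+2\xi(x))\,v(x).$$

*The orbit.* Put $p=\min(n,N)$, so that $\beta_n=m+t_p$ by (13). We claim that $x_n$ has no $g$-component, that $v_n=0$ for $n\le N$, and that

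$$Px_n=be_0+\sum_{1\le k<n}s_ke_{\min(k,N)},\qquad PFx_n=-(t_n^2-d^2)e_p .$$

For $n=1$ we have $x_1=be_0$ and $Fx_1=-b(b+c)e_1$, as claimed.

Assume the claim up to $n$. Then $\sigma(x_n)=m-t_n$, and $x_p$ lies in the span of $e_0,\dots,e_{p-1},f$. The operator $A_n$ preserves the $g$-coordinate. For $z$ without $g$-component,

$$\begin{aligned}
PA_nz&=Pz-cSPz-B(Pz,Px_p),\\
w(A_nz)&=\beta_nw(z)-c(\sigma(z)-\xi(z))-w_p\,\sigma(z),\\
v(A_nz)&=(\beta_n-c-w_p)\,v(z)-c\,\xi(z).
\end{aligned}$$

The first of these maps is invertible on the range of $P$, since $c+\sigma(x_p)<1$, and it sends $e_p$ to $\beta_ne_p$. So any solution of (1) has no $g$-component and satisfies $P(x_{n+1}-x_n)=s_ne_p$. It follows that

$$PFx_{n+1}=-s_n[B(Px_{n+1},e_p)+B(e_p,Px_n-Px_p)] .$$

The bracket equals $(\beta_n-2t_n+s_n)e_{\min(n+1,N)}$, which by (10) gives the asserted value.

For $1\le n<N$, which occurs only in case (ii), the other two equations are

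$$\beta_nw_{n+1}=(\beta_n-2t_n)w_n+(c+w_n)s_n,\qquad (\beta_n-c-w_n)v_{n+1}=0 .\tag{20}$$

The values computed below show that $\beta_n>c+w_n$, so $v_{n+1}=0$. This proves the claim.

For $n\ge N$ put $\beta=m+t_N$ and $\chi=c+w_N$. The $f$-equation is uniquely solvable. Since $\xi(x_n)=t_N-t_n$, the $h$-equation becomes

$$(\beta-\chi)v_{n+1}=cs_n-(\beta-2t_n+\chi)v_n,\qquad v_N=0 .\tag{21}$$

*Failure when $d<\chi$.* If $\beta=\chi$, then (21) has no solution for $n=N$. If $\beta<\chi$, all $v_n$ with $n>N$ are negative and $|v_{n+1}|\ge\frac{\chi}{\chi-\beta}|v_n|$, so the sequence is unbounded.

If $\beta>\chi$, put $\theta_n=(\beta-2t_n+\chi)/(\beta-\chi)>0$. Then

$$v_{n+1}=\frac c{\beta-\chi}\sum_{k=N}^n(-1)^{n-k}s_k\theta_{k+1}\cdots\theta_n .$$

By (10), $s_{k+1}/s_k=(\beta-t_k-t_{k+1})/\beta<\theta_{k+1}$. So the terms of this alternating sum decrease strictly in modulus, and for $n>N$

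$$|v_{n+1}|\ge\frac c{\beta-\chi}(s_N\theta_{N+1}-s_{N+1})\,\theta_{N+2}\cdots\theta_n .$$

Since $\theta_n\to1+2(\chi-d)/(\beta-\chi)>1$, the sequence is again unbounded.

*The value of $\chi$.* For $N=1$ we have $\chi=c$, which proves (i).

Let $N=3$. For $n=1,2$ we have $\beta_n=m+t_n$, whence $\beta_n-2t_n+s_n=m-t_{n+1}=b/\beta_n$. From (10) and (20) we obtain

$$s_1=\frac{b(b+c)}{\beta_1},\qquad s_2=\frac{bs_1}{\beta_1\beta_2},\qquad w_2=\frac{cs_1}{\beta_1},\qquad w_3=\frac{2cb^2(b+c)}{(\beta_1\beta_2)^2}.$$

Moreover $\beta_1\beta_2=2m(2m-b)-b=(2+c)b+4d^2$. Thus

$$w_3=\frac c8\cdot\frac{4(1+c)^2-16d^2}{(2+c+4d^2/b)^2}.$$

Under the hypotheses of (ii) we have $b>0.24$ and $4d^2/b<c/4$. The numerator of the last fraction exceeds $4+7c$, while its denominator is less than $4+6c$. Hence $\chi>\frac98c\ge d$. Finally $0\le w_n<c$ for $n\le3$, so $\beta_n>m>2c>c+w_n$. This justifies the use of (20) and shows that $\beta>\chi$. ∎

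**5.2. Corollary.** *Let $b^*(c)$ be the supremum of those $b$ for which all procedures converge on all data satisfying (3) and (6). For $c\le1/100$,*

$$\tfrac14(1-c)^2-(\tfrac98c+6c^2)^2\le b^*(c)\le\tfrac14(1-c)^2-\tfrac{81}{64}c^2 .$$

*The same bounds hold if (6) is replaced by (4) and $X$ ranges over the finite-dimensional $\ell_1$-spaces. For $c<1$, under either (4) or (6), some $b>0$ ensures the convergence of the whole class if and only if $c<1/3$.*

*Proof.* The admissible values of $b$ form an interval. Apply Theorems 4.1, 4.2 and 5.1, noting that $d<c$ holds whenever $c\ge1/3$ and (5) is satisfied. ∎

The redefinition of $\delta F$ at the end of Section 3 applies to these examples too. So if only (4) is assumed, the same orbits arise without any exchange of nodes.

## 6. The simplified secant method

Let now $p_n=0$ and $q_n=-1$ for all $n$, the order of the nodes being arbitrary. Then $\beta_n=1-c$ in (9), (13). For these procedures the estimate (14) is attained at every step. Define

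$$J_1=0,\qquad (1-2c)J_{n+1}=(1-2t_n+J_n)J_n+cs_n .\tag{22}$$

**6.1. Theorem.** *Let $c<1/2$ and let (5) hold. Consider the data satisfying (3) and (4) for which $D$ contains the closed unit ball about $x_0$. All procedures with $p_n=0$, $q_n=-1$ converge for all such data if and only if $J_n\to0$. This is the case if $d>c(1-c)/(1-2c)$, and it is not the case if $d<c$.*

*Proof.* If $J_n\ge2t_n-2c$ for some $n$, then (22) shows that the sequence increases from that index on. So $J_n\to0$ forces $J_n<2t_n-2c$ for all $n$, and this is impossible when $d<c$.

Suppose that $J_n\to0$. Lemma 4.3 with $\chi=c$ gives $\rho_n\le J_n$ by induction. The iterates stay in $D$, because $|x_n-x_0|\le m-t_n+J_n<1$. Hence the procedure converges.

Suppose that $d>c(1-c)/(1-2c)$. Then (18) holds with $\lambda=c/(1-c)$, $\mu=0$ and $\chi=c$. Lemma 4.4, applied to $J_n$ in place of $\rho_n$, gives $J_n\le\lambda(t_n+d)$. So $J_n$ satisfies (17), and $J_n\to0$.

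It remains to show that (22) is attained. Take $X=\ell_1$ with the basis $h,g,e_0,e_1,\dots$, let $S$ be as in Section 5, and put

$$B(e_i,e_j)=e_{\max(i,j)+1},\qquad B(e_i,h)=B(h,e_i)=-h,\qquad B(h,h)=0,$$

$$B(g,e_j)=(-1)^jh,\qquad B(g,h)=h .$$

With $v$ denoting the $h$-coordinate, add $v(x)|v(x)|\,h$ to $Fx$ in (12), and add to $\delta F(x,y)z$ the term

$$2\int_0^1|\tau v(x)+(1-\tau)v(y)|\,d\tau\cdot v(z)\,h .$$

Since $B(h,h)=0$, we have $|B(x,z)|\le|x||z|-|v(x)||v(z)|$. Therefore (6) still holds, and $A_0=I$.

Let $A_n=\delta F(x_{-1},x_0)$ for $n\ge1$. This operator is invertible, because its distance from $I$ is at most $2c$. As in Section 5, induction gives $Px_n=be_0+\sum_{1\le k<n}s_ke_k$ and $PFx_n=-(t_n^2-d^2)e_n$. The $h$-equation is

$$(1-2c)v_{n+1}=(-1)^ncs_n-(1-2t_n+|v_n|)v_n,\qquad v_1=0 .$$

Hence $v_n=(-1)^{n-1}J_n$, and $(x_n)$ can converge only if $J_n\to0$. ∎

Thus for small $c$ the simplified secant method needs the margin $d=c+O(c^2)$, while the procedure of Theorem 5.1 (ii) needs more than $\frac98c$. In the worst case, updating one node three times before freezing it is less safe than never updating it.
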